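# Minimax estimation and variable selection for function-on-scalar regression with contaminated curves and cells

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Adversarial contamination; cellwise outliers; functional data analysis; minimax rate; variable selection.

*MSC 2020:* Primary 62R10; secondary 62G35, 62J07.

*Abstract:* We study function-on-scalar regression with $n$ curves on a common, nearly uniform grid of $m\le e^{\sqrt n}$ points. There are $p$ sub-Gaussian predictors, of which at most $d$ are relevant, and $n$ is at least a large multiple of $d\log p$. The coefficients have $r$ bounded derivatives. The errors are symmetric, need no moments, and may be arbitrarily dependent within a curve. An adversary replaces a small fraction $\eta$ of the curves and a small fraction $\omega$ of the individual measurements. For fixed noise and smoothness constants, we prove that the minimax squared error is of order
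$$d\log(ep/d)/n+dm^{-2r}+\eta^2+d^{1/(2r+2)}\omega^{(2r+1)/(r+1)}+d\omega^{2r+1}.$$
The estimator attaining this rate also resists leverage points, but we have no efficient algorithm for it. For contaminated responses, a second estimator based on convex programs attains the rate up to logarithmic factors. It also selects exactly the relevant predictors, at a signal strength that does not depend on $d$ and is optimal up to logarithmic factors in $\eta$ and $\omega$. Both estimators use known bounds on the sparsity, noise scale and smoothness; selection also uses bounds on $\eta$ and $\omega$.

## 1. INTRODUCTION

Imaging and genomic studies often record a curve for each subject, together with many scalar covariates. Such data can be damaged in two ways. A failed scan may spoil a whole curve, and a local artefact may spoil a few measurements on each of many curves. In the second case there may be no intact curve at all.

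We consider the model
$$Y(t)=X^T\beta(t)+\epsilon(t),\qquad t\in[0,1],\tag{1}$$
where $X\in\mathbb R^p$ and at most $d$ of the functions $\beta_1,\dots,\beta_p$ are nonzero. Each of $n$ curves is measured at the same $m$ points. We call a single measurement a *cell*.

Penalized least squares for (1) was developed by Wang, Chen & Li (2007) and Barber, Reimherr & Schill (2017), among others. Fan & Reimherr (2017) proved selection consistency for growing $p$. They assume fully observed curves, Gaussian errors, an irrepresentable design, and squared signal norms much larger than $d^2\log p/n$. Cai, Xue & Cao (2022) combined the exponential squared loss with a group SCAD penalty. Their Theorem 1 gives, for fixed $p$, a local minimizer that discards the irrelevant predictors and converges at the rate $n^{-r/(2r+1)}$. It does not cover adversarial contamination, and they leave high-dimensional predictors open.

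Sharper results exist for simpler models. For one mean function on a common grid, the minimax squared error is $n^{-1}+m^{-2r}$ (Cai & Yuan, 2011), and robust estimators attain it (Kalogridis & Van Aelst, 2023). For a scalar response, Loh (2017) and Pan, Sun & Zhou (2021) identified penalized robust estimators with the oracle estimator when $n\gtrsim\max(d^2,d\log p)$. Dalalyan & Thompson (2019) and Gao (2020) treated sparse regression in which whole observations are outlying. For one Lipschitz function on an interval, Zhao & Wan (2023) showed that corrupting a fraction $\omega$ of the responses costs $\omega^{3/2}$, up to logarithms. Uppal, Singh & Póczos (2020) obtained related smoothness-dependent rates for densities. Centofanti, Hubert & Rousseeuw (2026) proposed a cellwise robust method for multivariate regression.

These results do not describe how sparsity, smoothness and cell contamination interact. An adversary can concentrate on a few grid points, where any pointwise regression breaks down, and can attack all $d$ coefficients there with the same cells.

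In this article, we determine the resulting error. We assume sub-Gaussian predictors, symmetric errors, a nearly uniform grid with $\log m\le\sqrt n$, small contamination fractions, and $n\gtrsim d\log p$.

1. We find the minimax estimation rate up to constants (Theorems 2 and 3). The cost of contaminated curves does not depend on $d$. The cost of contaminated cells grows like $d^{1/(2r+2)}$ at first, and like $d$ when $d$ is large.
2. When only responses are contaminated, we show that neither cost depends on $d$ for variable selection. Convex programs attain the optimal signal threshold, up to logarithmic factors in the contamination fractions, with no irrepresentable condition (Theorems 1 and 3).
3. In the setting of Cai, Xue & Cao (2022), with the above grid and their curvature condition holding uniformly in $t$, our convex procedure has the rate $n^{-1/2}+m^{-r}$ in place of $n^{-r/(2r+1)}$ (Corollary 1).

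Section 2 defines the estimators and Section 3 states the results. Section 4 treats computation and tuning, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. ESTIMATION METHOD

Let $(X_i,\epsilon_i)$, $i\le n$, be independent copies of $(X,\epsilon)$, and put $\epsilon_{ik}=\epsilon_i(t_k)$. The clean responses are $X_i^T\beta(t_k)+\epsilon_{ik}$. An *$(\eta,\omega)$-contamination* replaces the curves of at most $\eta n$ subjects, and at most $\omega nm$ further cells, by arbitrary values. These choices may depend on $\beta$ and on all the clean data. A contamination *with leverage* may also replace the predictors of those $\eta n$ subjects. We write $Y_{ik}$ for the observed responses.

The symbol $\|\cdot\|$ denotes the Euclidean, operator or $L_2$ norm, and $\|\beta\|^2=\sum_j\|\beta_j\|^2$. Let $[p]=\{1,\dots,p\}$ and $S=\{j:\beta_j\neq0\}$. The constants $\sigma,r,L,Q$ below come from the conditions in Section 3.

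As in Fan & Zhang (2000), we first fit a regression at each grid point and then smooth. Let $\rho(x)=\log\cosh x$. For $T\subset[p]$, let $\hat b_k(T)$ minimize, to within $\sigma^2/n$,
$$\frac{\sigma^2}{n}\sum_{i=1}^n\rho\Big(\frac{Y_{ik}-X_i^Tb}{\sigma}\Big)+\lambda\sum_{j\notin T}|b_j|,\qquad b\in\mathbb R^p.\tag{2}$$

Some of these fits may be arbitrarily bad, so the smoother must also be robust. Given numbers $b_1,\dots,b_m$, fix $k<m$. For each $N=r,\dots,m$, choose a window $W_{k,N}$ of $N$ consecutive indices containing $k$. Let $P_N$ minimize $\sum_{l\in W_{k,N}}|b_l-P(t_l)|$ over polynomials $P$ of degree less than $r$. Let $\hat N$ be the smallest $N$ for which
$$\sup_{[t_k,t_{k+1}]}|P_N-P_{N'}|\le4C_1L(N'/m)^r\quad\text{for all }N'\ge N,\tag{3}$$
where $C_1=5\Lambda Q^r$ and $\Lambda=2r(2rQ^2)^{r-1}$. The smoothed function equals $P_{\hat N}$ on $[t_k,t_{k+1})$. Rule (3) adapts the method of Lepski, Mammen & Spokoiny (1997), with the bias bound taking the place of the noise level.

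The estimator $\hat\beta$ is computed as follows. Start from $T_0=\emptyset$, fix $\tau\ge0$, and repeat these steps for $l=1,\dots,l^*$, where $l^*=\lfloor\log_2d\rfloor+2$.

**Step 1:** Compute $\hat b_k(T_{l-1})$ for every $k$.

**Step 2:** Smooth the $j$th coordinates of these vectors to obtain $\tilde\beta_j^{(l)}$, for every $j$.

**Step 3:** Let $T_l=\{j:\|\tilde\beta^{(l)}_j\|>\tau\}$. If this set has more than $d$ elements, keep the $d$ with the largest norms.

Finally, put $\hat S=T_{l^*}$ and $\hat\beta_j=\tilde\beta_j^{(l^*)}1\{j\in\hat S\}$. Removing the penalty from selected variables is the idea of multi-stage convex relaxation (Zhang, 2013). Here the selected set is shared by all grid points and is updated only after smoothing.

Our second estimator uses a smooth version of regression depth (Rousseeuw & Hubert, 1999; Gao, 2020). Let $\check b_k$ minimize, to within $1/n$ and over vectors $b$ with at most $d$ nonzero entries,
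$$\Psi_k(b)=\sup_{\|v\|_0\le2d}\frac1n\sum_{i=1}^n\operatorname{sgn}(X_i^Tv)\tanh\Big(\frac{Y_{ik}-X_i^Tb}{\sigma}\Big).$$
Apply Steps 2 and 3 once to these vectors, with $\tau=0$, and set the unselected functions to zero. Call the result $\check\beta$.

## 3. ASYMPTOTIC PROPERTIES

The theorems below hold in finite samples, so $p,d,m,\eta$ and $\omega$ may all vary with $n$. We use four conditions.

- **(A1)** For every unit vector $v$, $\mathbb E(v^TX)^2\ge\kappa^2>0$ and $\mathbb E\exp\{(v^TX)^2/K^2\}\le2$.
- **(A2)** We have $|S|\le d$, where $1\le d\le p$. Each $\beta_j$ has $r\ge1$ continuous derivatives, and $\sup_t|\beta_j^{(r)}(t)|\le L$, where $L>0$.
- **(A3)** For each $k$, the conditional law of $\epsilon(t_k)$ given $X$ is symmetric about zero, and $\mathbb P\{|\epsilon(t_k)|\le\sigma\mid X\}\ge\alpha$, where $0<\alpha\le1/2$.
- **(A4)** The grid has $t_1=0$, $t_m=1$ and $(Qm)^{-1}\le t_{k+1}-t_k\le Q/m$. Also $\max(r,2)\le m\le e^{\sqrt n}$.

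Condition (A1) allows an intercept. Condition (A3) allows Cauchy errors and heteroscedasticity, and places no restriction on the dependence within a curve. Positive constants $c$ and $C$ depend only on $(\kappa,K,\alpha,r,Q)$.

For $s\ge1$, define
$$\Phi_s(\eta,\omega)=sL^2m^{-2r}+\sigma^2(\eta+\omega)^2+(sL^2)^{\frac1{2r+2}}(\sigma\omega)^{\frac{2r+1}{r+1}}+sL^2\omega^{2r+1}.$$
Write $\bar x=x\sqrt{\log(e/x)}$ for $x\in(0,1]$, with $\bar0=0$. For $0<\delta\le1/2$, put $\lambda_0=\{\log(2p/\delta)/n\}^{1/2}$.

**Theorem 1.** *Assume (A1)–(A4). There are constants $c$ and $C$ with the following property. Suppose that $\eta,\omega\le c$ and $C\sigma\lambda_0\le\lambda\le c\sigma/\sqrt d$. Then, with probability at least $1-\delta$, the following hold for all $(\eta,\omega)$-contaminations without leverage.*

*(i) For every $\tau\ge0$,*
$$\|\hat\beta-\beta\|^2\le C\{d\lambda^2+d\tau^2+\Phi_d(\bar\eta,\bar\omega)\}.$$

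*(ii) If $\tau^2\ge C\{\lambda^2+\Phi_1(\bar\eta,\bar\omega)\}$ and $\min_{j\in S}\|\beta_j\|\ge2\tau$, then $\hat S=S$ and*
$$\|\hat\beta-\beta\|^2\le C\{\sigma^2d\log(1/\delta)/n+\Phi_d(\bar\eta,\bar\omega)\}.$$

*If $\|X\|\le K$ almost surely, then $\bar\eta,\bar\omega$ can be replaced by $\eta,\omega$ throughout.*

The permitted range of $\lambda$ is nonempty once $n$ exceeds a large multiple of $d\log(2p/\delta)$. The next theorem removes the logarithmic losses in estimation and allows leverage points.

**Theorem 2.** *Assume (A1)–(A4), $\eta,\omega\le c$, and $d\log(ep/d)+\log(1/\delta)\le cn$. With probability at least $1-\delta$, for all $(\eta,\omega)$-contaminations with leverage,*
$$\|\check\beta-\beta\|^2\le C\Big\{\sigma^2\frac{d\log(ep/d)+\log(1/\delta)}n+\Phi_d(\eta,\omega)\Big\}.$$

The lower bounds hold for every admissible design and for one known error law, a random intercept plus measurement error.

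**Theorem 3.** *Let $p\ge2$ and $\eta,\omega\in[0,1]$. Fix a design satisfying (A1) and a grid satisfying (A4). Let $\epsilon_{ik}=\sigma(Z_i+Z_{ik})/\sqrt2$, where the $Z$'s are independent standard normal variables, independent of the predictors.*

*(i) For every estimator $\beta^\dagger$, there are a $\beta$ satisfying (A2) and a randomized $(\eta,\omega)$-contamination without leverage such that, with probability at least $c$,*
$$\|\beta^\dagger-\beta\|^2\ge c\{\sigma^2d\log(ep/d)/n+\Phi_d(\eta,\omega)\}.$$

*(ii) For every selection rule $S^\dagger$, there are such a contamination and a $\beta$ satisfying (A2) and*
$$\|\beta_j\|^2\ge c\{\sigma^2\log p/n+\Phi_1(\eta,\omega)\}\quad\text{for all }j\in S,$$
*for which $\mathbb P(S^\dagger\neq S)\ge c$.*

**Remark 1.** *For fixed $\delta$, Theorems 2 and 3(i) match. With $\lambda\asymp\sigma\lambda_0$, Theorems 1(ii) and 3(ii) match except that $\eta,\omega$ are replaced by $\bar\eta,\bar\omega$. Estimation is therefore governed by $\Phi_d$, and selection by $\Phi_1$.*

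**Remark 2.** *The last two terms of $\Phi_d$ come from two attacks. In the first, the adversary alters some of the cells in a short interval and hides a small bump in all $d$ coefficients. In the second, it erases an interval of length about $\omega$. The second attack is the more damaging one when $\sqrt d\,L\omega^r>\sigma$. For $d=r=1$, the first gives the exponent $3/2$ of Zhao & Wan (2023).*

We now return to the setting of Cai, Xue & Cao (2022). There $p$ and $\beta$ are fixed, $X$ is bounded and independent of $\epsilon$, $\mathbb EXX^T$ is positive definite, and $\beta_j\in C^{(r)}[0,1]$. With $\phi_h(x)=1-\exp(-x^2/h)$, they assume that $\mathbb E\phi_h'(\epsilon(t))=0$ and $\mathbb E\phi_h''(\epsilon(t))>0$ for all $t$ and $h$.

**Corollary 1.** *In that setting, suppose that $\inf_t\mathbb E\phi_h''(\epsilon(t))>0$ for some $h$, that (A4) holds with $m\to\infty$, and that there is no contamination. Take $d=p$, $\sigma=\sqrt{h/2}$, and $\lambda,\tau\to0$ with $\sqrt n\lambda\to\infty$ and $\tau/(\lambda+m^{-r})\to\infty$. Then $\mathbb P(\hat S=S)\to1$ and*
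$$\|\hat\beta-\beta\|=O_p(n^{-1/2}+m^{-r}).$$

**Remark 3.** *This rate is of smaller order than $n^{-r/(2r+1)}$ whenever $m/n^{1/(2r+1)}\to\infty$, that is, whenever the grid is finer than their spline basis. If $m/n^{1/(2r+1)}\to0$, Theorem 3 shows that no estimator attains $n^{-r/(2r+1)}$ uniformly. The corollary concerns our estimator, not theirs.*

## 4. ESTIMATION ALGORITHM AND TUNING PARAMETER SELECTION

### 4.1. Estimation Algorithm

Each of the $l^*$ rounds solves $m$ convex programs of the form (2) and at most $pm^2$ least absolute deviation problems in $r$ unknowns. Theorem 1 holds for any choice of approximate minimizers in (2), so no starting value or special local solution is involved.

### 4.2. The Choice of Tuning Parameters

Both estimators use $d,\sigma,r,L$ and $Q$, where $d$ and $L$ need only be upper bounds. For estimation one takes $\lambda\asymp\sigma\lambda_0$ and $\tau=0$, which requires no knowledge of $\eta$ or $\omega$. For selection, $\tau$ depends on upper bounds for these fractions. If $\omega=0$, one may take $\hat N=r$ everywhere, and the smoother then does not use $L$.

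## 5. DISCUSSION

Under (A1)–(A4), we have found the minimax estimation rate for sparse function-on-scalar regression with contaminated curves and cells. We have also found the selection threshold for contaminated responses, up to logarithmic factors in $\eta$ and $\omega$.

We do not know whether those factors can be removed for general sub-Gaussian designs. With leverage points, our result concerns estimation only, and $\check\beta$ requires a nonconvex search. Data-driven tuning, asymmetric errors and subject-specific grids are not covered. We have not studied numerical performance.

## APPENDIX

By rescaling, we take $\sigma=1$ except in the proofs of Theorem 3 and Corollary 1. Let $\psi=\rho'=\tanh$, so that $|\psi|\le1$, $0<\psi'\le1$ and $|\psi''|\le1$. Write $\operatorname{ave}$ for an average over $k\in[m]$.

Let $I_k$ be the set of subjects whose data at $t_k$ were altered, and put $\theta_k=|I_k|/n$. Then $\theta_k\le\eta+\omega_k$, where $\omega_k\in[0,1]$ and $\operatorname{ave}\omega_k\le\omega$.

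### A.1. The Smoother

**Lemma 1.** *Assume (A2) and (A4). Let $b_1,\dots,b_m\in\mathbb R^p$, and let $\tilde\beta_j$ be obtained by smoothing their $j$th coordinates. Let $A\subset[p]$ have $s\ge1$ elements. Suppose that*
$$\|(b_k-\beta(t_k))_A\|\le\xi_k+\zeta_k\qquad(k\notin B),$$
*where $\xi_k,\zeta_k\ge0$, $\operatorname{ave}\zeta_k\le\omega_2$, $|B|\le\omega_1m$ and $\omega_1\le c_0:=1/(4\Lambda)$. Then*
$$\sum_{j\in A}\|\tilde\beta_j-\beta_j\|^2\le C\Big\{\operatorname{ave}\xi_k^2+sL^2m^{-2r}+\omega_2^2+(sL^2)^{\frac1{2r+2}}\omega_2^{\frac{2r+1}{r+1}}+sL^2\omega_1^{2r+1}\Big\}.$$

*Proof.* We first treat one coordinate, with true function $f$ and data $b_k$. Set $\xi_k=\zeta_k=0$ on $B$.

*One window.* Fix $k$ and $W=W_{k,N}$. Let $U$ be the smallest interval containing $t_{k+1}$ and the grid points of $W$. Its length is at most $QN/m$.

The window contains $\lfloor N/r\rfloor\ge N/(2r)$ disjoint arithmetic progressions with $r$ terms and step $\lfloor N/r\rfloor$. Let $P$ have degree less than $r$. On one of these progressions, the sum of $|P(t_l)|$ is at most $2rN^{-1}\sum_W|P(t_l)|$. Lagrange interpolation at its nodes gives
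$$\sup_U|P|\le\Lambda N^{-1}\sum_W|P(t_l)|.\tag{4}$$

Let $P^*$ be a Taylor polynomial with $\sup_U|f-P^*|\le L(QN/m)^r$, and put $P=P_N-P^*$. The minimality of $P_N$ and the triangle inequality give
$$\sum_W|P(t_l)|\le2\sum_{W\setminus B}|b_l-P^*(t_l)|+2|W\cap B|\sup_U|P|.$$
If $|W\cap B|\le c_0N$, then (4) yields
$$\sup_U|P_N-f|\le C_1\Big\{L(N/m)^r+N^{-1}\sum_W(\xi_l+\zeta_l)\Big\}.\tag{5}$$

*The selected window.* Suppose that $|W_{k,N'}\cap B|\le c_0N'$ for all $N'\ge N$. Put
$$E=L(N/m)^r+\max_{N'\ge N}\frac1{N'}\sum_{W_{k,N'}}(\xi_l+\zeta_l).$$
Let $N^*\ge N$ be the largest window size with $L(N^*/m)^r\le E$. For $N'>N^*$, (5) bounds the errors of both $P_{N^*}$ and $P_{N'}$ by $2C_1L(N'/m)^r$. Hence $N^*$ satisfies (3), and $\hat N\le N^*$. Applying (3) to $\hat N$ and (5) to $N^*$, we obtain
$$E_k:=\sup_{[t_k,t_{k+1}]}|P_{\hat N}-f|\le6C_1E.\tag{6}$$

*Integration.* Let $\mathcal M\xi(k)$ be the largest average of $\xi$ over windows containing $k$. The Hardy–Littlewood inequalities state that
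$$\operatorname{ave}(\mathcal M\xi)^2\le C\operatorname{ave}\xi^2,\qquad\operatorname{ave}1\{\mathcal M\xi>x\}\le Cx^{-1}\operatorname{ave}\xi.$$
Put $z=\operatorname{ave}\zeta_k$ and $h=\max\{\omega_1/c_0,(z/L)^{1/(r+1)}\}$. If $h=0$, the required bound follows from (6) with $N=r$. Otherwise there are two cases.

- If $h\le1$, take $N=\max(r,\lceil hm\rceil)$ and $D=Lh^r$. A window of at least this size has a fraction at most $c_0$ of its indices in $B$, and its average of $\zeta$ is at most $z/h\le D$.
- If $h>1$, then $z>L$. Take $N=m$ and $D=z$.

In both cases, (6) gives $E_k\le C\{Lm^{-r}+\mathcal M\xi(k)+D\}$. If $\mathcal M1_B(k)\le c_0$, we may also take $N=r$, which replaces $D$ by $\mathcal M\zeta(k)$. Thus
$$E_k\le C\big[Lm^{-r}+\mathcal M\xi(k)+\min\{\mathcal M\zeta(k),D\}+D\,1\{\mathcal M1_B(k)>c_0\}\big].$$
Integrating the weak-type inequality over $x\in(0,D)$ gives $\operatorname{ave}\min(\mathcal M\zeta,D)^2\le CzD$. The squared $L_2$ error is therefore at most
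$$C\{L^2m^{-2r}+\operatorname{ave}\xi_k^2+zD+\omega_1D^2\}.$$
The quantity $zD+\omega_1D^2$ is at most $2L^2h^{2r+1}$ in the first case and at most $2z^2$ in the second. Hence
$$zD+\omega_1D^2\le C\big\{z^2+L^{\frac1{r+1}}z^{\frac{2r+1}{r+1}}+L^2\omega_1^{2r+1}\big\}.$$

*Several coordinates.* For $k\notin B$, write $(b_k-\beta(t_k))_A$ as a sum of two vectors with norms at most $\xi_k$ and $\zeta_k$. Apply the preceding bound to each coordinate, using the absolute entries of these vectors. By Minkowski's inequality, the resulting averages $z_j$ satisfy $\sum_Az_j^2\le\omega_2^2$. Hölder's inequality then gives
$$\sum_Az_j^{(2r+1)/(r+1)}\le s^{1/(2r+2)}\omega_2^{(2r+1)/(r+1)}.$$
Summing over $j\in A$ completes the proof. ∎

If $B=\emptyset$ and $\zeta=0$, (5) shows that the lemma also holds with $\hat N=r$. This justifies the last sentence of Section 4.2.

### A.2. The Contaminated Oracle Fit

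We work under the assumptions of Theorem 1. Thus $\lambda_0\sqrt d$ is as small as we wish, and $n$ is correspondingly large. Let $\mathbf X$ be the design matrix, and put $x_i=X_{i,S}$. If $S$ is empty, terms involving $x_i$ are absent.

**Lemma 2.** *There is a constant $c_1>0$ such that the following hold with probability at least $1-3\delta/10$.*

*(a) For all nonempty $I\subset[n]$ and $J\subset[p]$, with $q=|I|$,*
$$\|\mathbf X_{I,J}\|^2\le C\{q\log(en/q)+n\lambda_0^2|J|\},\qquad\|\mathbf X_{I,S}\|^2\le C\{q\log(en/q)+d\log(1/\delta)\}.$$

*(b) For every $k$ and every $v$ with $\lambda_0\|v\|_1\le c_1\|v\|$, at least $c_1n$ subjects satisfy $|\epsilon_{ik}|\le1$ and $|X_i^Tv|\ge c_1\|v\|$.*

*Proof.* For fixed $I$ and $v$, (A1) and Markov's inequality give
$$\mathbb P\Big\{\sum_{i\in I}(X_i^Tv)^2>K^2\|v\|^2(q\log2+x)\Big\}\le e^{-x}.\tag{7}$$
The unit sphere of $\mathbb R^J$ has a $1/2$-net with at most $5^{|J|}$ points. There are at most $(en/q)^q$ sets $I$ of size $q$, and at most $p^s$ sets $J$ of size $s$. A union bound proves the first inequality in (a). The second follows in the same way with $J=S$ fixed.

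For (b), we use the small-ball method of Mendelson (2015). By the Paley–Zygmund inequality and (A3),
$$\mathbb P\{|\epsilon_{ik}|\le1,\ |X_i^Tv|\ge\kappa\|v\|/2\}\ge c.\tag{8}$$
Let $\chi(x)=\min\{1,(4|x|/\kappa-1)_+\}$. For a unit vector $v$, the mean of $1\{|\epsilon_{ik}|\le1\}\chi(X_i^Tv)$ is at least $c$. Consider its empirical mean over unit vectors with $\|v\|_1\le c_1/\lambda_0$. By symmetrization and contraction, the expected maximal deviation is at most
$$C(c_1/\lambda_0)\sqrt{\log(2p)/n}\le Cc_1.$$
Choose $c_1$ small. The bounded differences inequality then shows that (b) fails with probability at most $me^{-cn}\le\delta/10$. ∎

Let $\mathcal E_k$ be the event that (a) holds and that (b) holds for this $k$. It depends only on $\mathbf X$ and $(|\epsilon_{ik}|)_{i\le n}$. We record three consequences.

First, $\|\mathbf X_{[n],J}\|\le C\sqrt n(1+\lambda_0\sqrt{|J|})$ for every $J$. In particular, $\|\mathbf X_{[n],S}\|\le C\sqrt n$.

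Second, fix a small $\gamma\in(0,1)$. If $c_2\le c_1/4$ and $\lambda_0\sqrt d$ are small enough, then
$$\|\mathbf X_{I,S}\|\le\gamma\sqrt n\qquad(|I|\le c_2n).\tag{9}$$
We choose $\gamma$ first, then $c_2$, and then the constants of Theorem 1. The constants $C$ in this subsection do not depend on $\gamma$ or $c_2$.

Third, let $u\in\mathbb R^S$ with $\|u\|\le2$, let $|I|\le c_2n$, and let $v$ be as in (b). Since $\sum_i(x_i^Tu)^2\le Cn$, at least $c_1n/2$ indices $i\notin I$ satisfy
$$|\epsilon_{ik}-x_i^Tu|\le C,\qquad|X_i^Tv|\ge c_1\|v\|.\tag{10}$$

**Lemma 3.** *With probability at least $1-\delta$, all the events $\mathcal E_k$ hold, and there are numbers $\mu_k,\mu_k'\ge0$ with*
$$\operatorname{ave}\mu_k^2\le C/n,\qquad\max_k\mu_k\le Cn^{-1/4},\qquad\operatorname{ave}(\mu_k')^2\le Cd\log(1/\delta)/n,$$
*such that the following holds for every contamination without leverage and every $k$ with $\theta_k\le c_2$.*

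*The unpenalized loss in (2), restricted to vectors supported on $S$, has a minimizer $\beta(t_k)+\tilde u_k$ with*
$$\|\tilde u_k\|\le\min\{1,\ \mu'_k+C\bar\theta_k\}.$$
*Define $\tilde F_k\in\mathbb R^p$ by $\tilde F_{kj}=\tilde u_{kj}$ for $j\in S$, and by*
$$\tilde F_{kj}=n^{-1}\sum_iX_{ij}\,\psi\{Y_{ik}-X_i^T(\beta(t_k)+\tilde u_k)\}\qquad(j\notin S).$$
*Then, for every $A\subset[p]$,*
$$\|\tilde F_{k,A}\|\le C\lambda_0\sqrt{|A|}+\nu_k,\qquad\nu_k:=\mu_k+C(\bar\theta_k+n^{-1/2}).\tag{11}$$
*If $\|X\|\le K$ almost surely, $\bar\theta_k$ can be replaced by $\theta_k$.*

The proof uses sign changes to control the clean fit and deletion of subjects to control the contamination. Perturbation arguments of this kind were used for M-estimators by El Karoui (2013) and Lei, Bickel & El Karoui (2018).

*Proof.* Fix $k$, omit it from the notation, and work on $\mathcal E_k$.

*Step 1: A strongly convex objective.* Put $G(u)=G_0(\|u\|)$, where $G_0(0)=G_0'(0)=0$ and $G_0''(x)=\min\{(x-1)_+,1\}$. The function $G$ is even and convex, and it vanishes on the unit ball. Its Hessian is Lipschitz with an absolute constant, and has eigenvalues at least $1/4$ when $\|u\|\ge2$. Let $u$ minimize
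$$\mathcal L(u)=n^{-1}\sum_i\rho(\epsilon_i-x_i^Tu)+G(u),\qquad u\in\mathbb R^S.$$
Define $F$ by $F_S=u$ and $F_j=n^{-1}\sum_iX_{ij}\psi(\epsilon_i-x_i^Tu)$ for $j\notin S$.

Suppose that the terms indexed by a set $I$, with $q=|I|\le c_2n$, are deleted or have their $\epsilon_i$ changed. By (10), the modified objective has Hessian eigenvalues at least $c$ everywhere. By (9), its gradient at $u$ has norm at most $2\gamma\sqrt{q/n}$. Its minimizer $u+v$ therefore satisfies
$$\|v\|\le C\gamma\sqrt{q/n},\qquad\sum_i(x_i^Tv)^2\le C\gamma^2q.\tag{12}$$

*Step 2: An expansion.* Change $\epsilon_i$ to $\tilde\epsilon_i$ on $I$, and let $\tilde F$ be the resulting version of $F$. With $w_i=\psi'(\epsilon_i-x_i^Tu)$, write
$$\psi\{\tilde\epsilon_i-x_i^T(u+v)\}-\psi(\epsilon_i-x_i^Tu)=-w_ix_i^Tv+\Delta_i,$$
$$\nabla G(u+v)-\nabla G(u)=\nabla^2G(u)v+\Delta_G.$$
The remainders satisfy
$$|\Delta_i|\le2\cdot1\{i\in I\}+\min\{(x_i^Tv)^2,|x_i^Tv|\},\qquad\|\Delta_G\|\le C\|v\|^2.\tag{13}$$
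Put $H=\nabla^2\mathcal L(u)$. Subtracting the two first-order conditions gives $Hv=n^{-1}\sum_i\Delta_ix_i-\Delta_G$.

Let $a$ be a unit vector with at most $\lambda_0^{-2}$ nonzero entries. Define
$$y_i=X_{i,S^c}^Ta_{S^c},\qquad h=H^{-1}\Big(a_S-n^{-1}\sum_iw_iy_ix_i\Big),\qquad z_i=y_i+x_i^Th.$$
Then $\|y\|\le C\sqrt n$, $\|h\|\le C$ and $\|z\|\le C\sqrt n$. Substitution gives
$$a^T(\tilde F-F)=n^{-1}\sum_iz_i\Delta_i-h^T\Delta_G.\tag{14}$$

*Step 3: The clean fit.* Let $v^i$ and $F^i$ correspond to reversing the sign of $\epsilon_i$. Put
$$\Gamma(a)^2=\sum_i\{a^T(F^i-F)\}^2,$$
and let $\Gamma$ be the supremum of $\Gamma(a)$ over unit vectors supported on $S$.

Consider the nonnegative matrix with entries $R_{il}=(x_l^Tv^i)^2$. By (12), its row sums are at most $C\gamma^2$. By (9), its column sums are at most $\|x_l\|^2\Gamma^2\le\gamma^2n\Gamma^2$. The Schur test gives $\|R\|\le C\gamma^2\sqrt n\,\Gamma$. Hence (12)–(14) imply
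$$\Gamma(a)\le\frac{(2+\|R\|)\|z\|}n+C\Big(\sum_i\|v^i\|^4\Big)^{1/2}\le\frac C{\sqrt n}+C\gamma^2\Gamma.$$
Take the supremum over $a$ supported on $S$. For small $\gamma$, this gives $\Gamma\le C/\sqrt n$. Consequently $\Gamma(a)\le C/\sqrt n$ for every $a$ allowed in Step 2, and for every configuration of signs.

Given $\mathbf X$ and the $|\epsilon_i|$, the signs are independent and uniform. The vector $F$ is an odd function of them, so it has conditional mean zero. We use concentration on the cube (Boucheron, Lugosi & Massart, 2013, Theorem 5.3): if the squared changes of $f$ under single sign reversals always sum to at most $V$, then $\mathbb P(|f-\mathbb Ef|>x)\le2e^{-x^2/(2V)}$. Thus $|a^TF|>x$ has conditional probability at most $2e^{-cnx^2}$.

For a large constant $C_2$, define
$$\mu_k=1_{\mathcal E_k}\max_{1\le|A|\le\lambda_0^{-2}}\big(\|F_A\|-C_2\lambda_0\sqrt{|A|}\big)_+.$$
A union bound over the sets $A$ and their $1/2$-nets gives $\mathbb P(\mu_k>x)\le(\delta/10)e^{-cnx^2}$. Markov's inequality now bounds $\operatorname{ave}\mu_k^2$. A union bound and $\log m\le\sqrt n$ bound $\max_k\mu_k$. Each of the two stated bounds fails with probability at most $\delta/10$.

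On the remaining event, $\|u\|\le C_2\lambda_0\sqrt d+\mu_k\le1/2$. By (12), all the modified minimizers lie in the unit ball. There $G$ and its derivatives vanish, so the contaminated minimizer also minimizes the loss without $G$.

*Step 4: The contaminated fit.* Fix $1\le q\le c_2n$, a set $A$ with $1\le|A|\le\lambda_0^{-2}$, and a point $a$ in a fixed $1/2$-net of the unit sphere of $\mathbb R^A$. Put $M=\max_{|I|=q}\|z_I\|$. Apart from the $q$ largest, all entries of $z$ have squares at most $M^2/q$. Hence
$$\sum_i\chi_i^2z_i^2\le CM^2\quad\text{whenever }|\chi_i|\le1\text{ and }\sum_i\chi_i^2\le Cq.\tag{15}$$
Apply this with $\chi_i=\min(1,|x_i^Tv|)$. By (12)–(14) and the Cauchy–Schwarz inequality, every contamination of $q$ responses satisfies
$$|a^T(\tilde F-F)|\le C\sqrt q\,M/n.\tag{16}$$

To bound $M$, delete the subjects in a set $I$ of size $q$, and let $u'$ be the minimizer of the remaining objective. Define
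$$w_i'=\psi'(\epsilon_i-x_i^Tu')1\{i\notin I\},\qquad H'=n^{-1}\sum_iw_i'x_ix_i^T,$$
and define $h'$ and $z'$ from $w'$ and $H'$ as in Step 2. Using minimum-norm solutions and generalized inverses where necessary, $h'$ is always a function of the subjects outside $I$.

We can therefore apply (7) conditionally on those subjects. Take
$$x=2q\log(en/q)+Cn\lambda_0^2|A|+\log m,$$
and form a union bound over $k,q,I,A$ and $a$. On the event of Step 3, $H'$ has eigenvalues at least $c$ and $\|h'\|\le C$. Outside a further event of probability $\delta/10$, we obtain
$$\|z_I'\|^2\le C\{q\log(en/q)+n\lambda_0^2|A|+\sqrt n\}.\tag{17}$$

By construction, $n^{-1}\sum_iw_iz_ix_i=a_S=n^{-1}\sum_iw_i'z_i'x_i$. It follows that
$$H'(h'-h)=n^{-1}\sum_i(w_i-w_i')z_ix_i.$$
By (12), the numbers $w_i-w_i'$ satisfy the conditions in (15). Hence $\|h'-h\|\le CM/\sqrt n$, and (9) gives
$$\|z_I\|\le\|z_I'\|+C\gamma M.$$
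Maximize over $I$ and absorb the last term. This shows that $M^2$ obeys the bound in (17).

Put $\theta=q/n$. From (16) and the net property,
$$\|(\tilde F-F)_A\|\le C\big(\bar\theta+\lambda_0\sqrt{|A|}+\sqrt\theta\,n^{-1/4}\big).$$
Since $\sqrt\theta\,n^{-1/4}\le\theta+n^{-1/2}$, this proves (11) for $|A|\le\lambda_0^{-2}$. For larger sets, use
$$\|\tilde F_A\|\le1+\|\mathbf X_{[n],A}\|/\sqrt n\le C\lambda_0\sqrt{|A|}.$$

*Step 5: The norm of the oracle error.* Put $V_k=n^{-1}\sum_ix_i\psi(\epsilon_{ik})$. Strong convexity, applied at zero, and Lemma 2(a) give
$$\|\tilde u_k\|\le C\Big\{\|V_k\|+\frac{\sqrt{|I_k|}}n\|\mathbf X_{I_k,S}\|\Big\}\le C\big\{\|V_k\|+\sqrt{d\log(1/\delta)/n}\big\}+C\bar\theta_k.$$
Let $\mu_k'$ be the first term on the right. Each $V_{kj}$ is an average of independent centred sub-Gaussian variables, so $\mathbb E\exp(cnV_{kj}^2)\le2$. By Jensen's inequality, the same holds with $V_{kj}^2$ replaced by its average over $k$ and $j\in S$. Markov's inequality gives the bound on $\operatorname{ave}(\mu_k')^2$, with failure probability at most $\delta/10$.

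The failure probabilities sum to less than $\delta$. Finally, if $\|X\|\le K$, then $M\le C\sqrt q$ and $\|\mathbf X_{I,S}\|\le K\sqrt q$ directly. This replaces $\bar\theta_k$ by $\theta_k$ in Steps 4 and 5. ∎

### A.3. Proof of Theorem 1

We work on the event of Lemma 3. The rest of the argument is deterministic, so it applies to data-dependent sets $T$.

*Pointwise error.* Fix $k$ with $\theta_k\le c_2$ and $T$ with $|T|\le d$. Put
$$\tilde b=\beta(t_k)+\tilde u_k,\qquad v=\hat b_k(T)-\tilde b,\qquad R_i=Y_{ik}-X_i^T\tilde b,\qquad g=n^{-1}\sum_iX_i\psi(R_i).$$
Then $g_S=0$. Let $A=\{j:|g_j|>\lambda/2\}$. Since $\lambda/\lambda_0$ is large, (11) gives
$$\|g_A\|\le\lambda\sqrt{|A|}/4+\nu_k\le\|g_A\|/2+\nu_k.$$
Hence $g^Tv\le(\lambda/2)\|v_{S^c}\|_1+2\nu_k\|v\|$.

Define
$$\mathcal D=n^{-1}\sum_i\{\rho(R_i-X_i^Tv)-\rho(R_i)+\psi(R_i)X_i^Tv\}.$$
Every summand is nonnegative. Comparing (2) at $\hat b_k(T)$ and at $\tilde b$ gives
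$$\mathcal D+\tfrac\lambda2\|v_{(S\cup T)^c}\|_1\le\lambda\|v_{S\triangle T}\|_1+2\nu_k\|v\|+1/n.$$
Suppose that $\|v\|>n^{-1/2}$. The right side is then at most $\varrho\|v\|$, where $\varrho=\lambda\sqrt{|S\triangle T|}+3\nu_k$. Our choice of constants makes $\varrho$ as small as we wish. Therefore
$$\lambda_0\|v\|_1\le(\lambda\sqrt{2d}+2\varrho)\|v\|\le c_1\|v\|,$$
and (10) applies with $u=\tilde u_k$ and $I=I_k$.

For $|R_i|\le C$, the $i$th summand of $\mathcal D$ is at least $c\min\{(X_i^Tv)^2,|X_i^Tv|\}$. Thus $c\min(\|v\|^2,\|v\|)\le\varrho\|v\|$. Since $\varrho<c$, we conclude that
$$\|\hat b_k(T)-\tilde b\|\le C\{\lambda\sqrt{|S\triangle T|}+\nu_k\}.\tag{18}$$
This also holds when $\|v\|\le n^{-1/2}$.

*Smoothing.* By (11) and (18), every nonempty $A\subset[p]$ satisfies
$$\|(\hat b_k(T)-\beta(t_k))_A\|\le C\{\lambda\sqrt{|A|}+\lambda\sqrt{|S\triangle T|}+\mu_k+\bar\theta_k\}.$$
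Take $\eta\le c_2/2$ and $B=\{k:\omega_k>c_2/2\}$. Then $|B|\le2\omega m/c_2$, and $\theta_k\le c_2$ outside $B$.

The map $x\mapsto\bar x$ is increasing and concave on $[0,1]$. Hence $\bar\theta_k\le\bar\eta+\bar\omega_k$ outside $B$, and $\operatorname{ave}\bar\omega_k\le\bar\omega$. Lemma 1, with $\zeta_k=C\bar\omega_k$, gives
$$\sum_{j\in A}\|\tilde\beta_j^{(l)}-\beta_j\|^2\le C_*\{\lambda^2|A|+\lambda^2|S\triangle T_{l-1}|+\Phi_{|A|}(\bar\eta,\bar\omega)\}\tag{19}$$
for every $l$ and every nonempty $A$, where $C_*$ is a constant.

*Part (i).* Write $T=T_{l^*}$ and $\tilde\beta=\tilde\beta^{(l^*)}$. If $|T|<d$, then $\|\tilde\beta_j\|\le\tau$ for every $j\notin T$. If $|T|=d$, then $|S\setminus T|\le|T\setminus S|$, and so
$$\sum_{S\setminus T}\|\tilde\beta_j\|^2\le\sum_{T\setminus S}\|\tilde\beta_j-\beta_j\|^2.$$
In both cases,
$$\|\hat\beta-\beta\|^2\le3\sum_{j\in S\cup T}\|\tilde\beta_j-\beta_j\|^2+2d\tau^2.\tag{20}$$
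Part (i) follows from (19), because $|S\cup T|\le2d$ and $\Phi_{2d}\le2\Phi_d$.

*Part (ii).* Let $A_l=\{j:\|\tilde\beta_j^{(l)}-\beta_j\|\ge\tau\}$. By the signal condition, thresholding at $\tau$ can misclassify only indices in $A_l$. Trimming to $d$ indices removes at most $|A_l|$ more. Hence $|S\triangle T_l|\le2|A_l|$.

Since $\Phi_s\le s\Phi_1$, (19) gives
$$\tau^2|A_l|\le C_*\{\lambda^2+\Phi_1(\bar\eta,\bar\omega)\}|A_l|+C_*\lambda^2|S\triangle T_{l-1}|.$$
If $\tau^2\ge5C_*\{\lambda^2+\Phi_1(\bar\eta,\bar\omega)\}$, it follows that $|A_l|\le|S\triangle T_{l-1}|/4$. Thus $|S\triangle T_l|\le d2^{-l}$, and $T_{l^*-1}=T_{l^*}=S$.

In the last round, (18) and Lemma 3 give
$$\|\hat b_k(S)-\beta(t_k)\|\le C(\mu_k+\mu_k'+n^{-1/2}+\bar\theta_k)\qquad(k\notin B).$$
Lemma 1 now yields the error bound in (ii). The final assertion of the theorem follows from the final assertion of Lemma 3. ∎

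### A.4. Proof of Theorem 2

For the clean data, let $\Xi_k$ be the largest absolute deviation between the empirical and population means of
$$\operatorname{sgn}(X^Tv)\,\psi\{\epsilon(t_k)+X^Tw\},\qquad\|v\|_0,\|w\|_0\le2d.$$
We have $\psi(x)=\mathbb E\operatorname{sgn}(x-U)$, where $U$ has distribution function $(1+\psi)/2$. By Jensen's inequality, it suffices to bound the expected deviation with $\psi(\cdot)$ replaced by $\operatorname{sgn}(\cdot-U_i)$, for independent copies $U_i$.

The resulting functions are signed sums of four indicators. Each is the indicator of an intersection of two half-spaces with at most $2d+1$ nonzero coefficients. Counting supports and applying Sauer's lemma, these sets cut out at most $(ep/d)^{Cd}(eN/d)^{Cd}$ subsets of $N\ge2d+1$ points. Their VC dimension is therefore at most $Cd\log(ep/d)$.

For a class of VC dimension $V$, the expected uniform deviation is at most $C\sqrt{V/n}$ (Vershynin, 2018, Theorem 8.3.23). Hence $\mathbb E\Xi_k\le C\sqrt{d\log(ep/d)/n}$.

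The bounded differences inequality gives $\mathbb P(\Xi_k>\mathbb E\Xi_k+x)\le e^{-nx^2/2}$, and so $\mathbb E\exp\{n(\Xi_k-\mathbb E\Xi_k)_+^2/4\}\le2$. We apply Jensen's inequality to the average over $k$, and a union bound to the maximum. With probability at least $1-\delta$,
$$\operatorname{ave}\Xi_k^2\le C\{d\log(ep/d)+\log(1/\delta)\}/n,$$
and $\max_k\Xi_k$ is below any prescribed small constant, provided the constant $c$ in the theorem is small enough.

Contamination with leverage changes $\Psi_k$ by at most $2\theta_k$. By symmetry of the errors, $\Psi_k(\beta(t_k))\le\Xi_k+2\theta_k$. For every $v$, symmetry, the monotonicity of $\psi$ and (8) give
$$\mathbb E[\operatorname{sgn}(X^Tv)\psi\{\epsilon(t_k)+X^Tv\}]=\mathbb E|\psi\{\epsilon(t_k)+X^Tv\}-\psi\{\epsilon(t_k)\}|\ge c\min(\|v\|,1).$$
Taking $v=\beta(t_k)-\check b_k$, we obtain
$$c\min\{\|\check b_k-\beta(t_k)\|,1\}\le2\Xi_k+4\theta_k+1/n.$$

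Let $B$ consist of the indices at which $\omega_k$ exceeds a sufficiently small constant. Then $|B|\le C\omega m$, and outside $B$,
$$\|\check b_k-\beta(t_k)\|\le C(\Xi_k+1/n+\eta)+C\omega_k.$$
Lemma 1 and (20), with $\tau=0$, complete the proof. ∎

### A.5. Proof of Theorem 3

Each bound is a sum of five terms, so it suffices to treat each term separately. For the terms of $\Phi_s$, we take $s=d$ in part (i) and $s=1$ in part (ii).

We use the two-point argument for contamination models (see Chen, Gao & Ren, 2018). Suppose that clean samples under $\beta$ and under $0$ can be coupled, with the same predictors, so that with probability at least $1/2$ they differ by an admissible contamination. Under $\beta$, the adversary draws the second sample from its conditional law and substitutes it whenever this is admissible. Under $0$, it does nothing.

The two observed laws are then within total variation distance $1/2$. Under one of them, an estimator has error at least $\|\beta\|/2$ with probability at least $1/4$. If $\beta\neq0$, a selection rule also fails with probability at least $1/4$ under one of them.

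Fix a nonzero smooth function $f_0$, with compact support in $(0,1)$, such that $|f_0|\le1$ and $|f_0^{(r)}|\le1$. Coefficients not specified below are zero.

*The grid.* With $h_k=t_{k+1}-t_k$, take
$$\beta_j(t)=L\sum_kh_k^rf_0\{(t-t_k)/h_k\},\qquad j\le s.$$
These functions vanish on the grid, and $\|\beta\|^2\ge csL^2m^{-2r}$.

*Whole curves.* Take $\beta_1\equiv\sigma\max(\eta,\omega)/(2K)$. Keep the variables $Z_{ik}$ the same in both samples, and maximally couple the random intercepts given $X_i$. The $i$th curves differ with conditional probability at most $|X_{i1}\beta_1|/\sigma$.

The expected number of differing curves is at most $n\max(\eta,\omega)/2$. Replacing at most $n\max(\eta,\omega)$ curves is admissible, so Markov's inequality gives the required coupling. This yields the term $\sigma^2(\eta+\omega)^2$.

*Cells.* For $0<h\le1$, take $\beta_j(t)=Lh^rf_0(t/h)$ for $j\le s$. Then $\|\beta\|^2=\|f_0\|^2sL^2h^{2r+1}$. Keep the $Z_i$ the same, and maximally couple each cell given $X_i$ and $Z_i$.

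At most $Qmh$ grid points lie in $(0,h)$. The expected number of differing cells is therefore at most
$$nmQh\min\{1,K\sqrt s\,Lh^r/\sigma\}.$$
This is at most $\omega nm/2$ for $h=c\omega$, which gives the term $sL^2\omega^{2r+1}$.

If $\sigma\omega\le\sqrt s\,L$, the same bound holds for $h=c\{\sigma\omega/(\sqrt s\,L)\}^{1/(r+1)}$, which gives the third term of $\Phi_s$. If $\sigma\omega>\sqrt s\,L$, that term is at most $\sigma^2\omega^2$ and is already covered.

*Sampling error.* Use constant functions $\beta\equiv b$ and no contamination. The data are a randomization of $(X_i,\ X_i^Tb+\sigma Z_i/\sqrt2)$. Their Kullback–Leibler divergence from the law under $0$ is thus at most $nK^2\|b\|^2/\sigma^2$.

By the sparse Varshamov–Gilbert lemma (see Bellec, Lecué & Tsybakov, 2018), there are $N\ge2$ unit vectors, each with at most $d$ nonzero entries, whose mutual distances are at least $c$ and for which $\log N\ge cd\log(ep/d)$. For part (i), multiply them by $c\sigma\sqrt{\log N/n}$. For part (ii), use the $N=p$ coordinate vectors with the same scaling.

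In both cases add the zero vector. All divergences from it are at most $(\log N)/16$. Among $N+1\ge3$ such hypotheses, every test errs under some hypothesis with probability bounded below by an absolute constant (Tsybakov, 2009, Theorem 2.5). This gives the remaining terms. ∎

### A.6. Proof of Corollary 1

Conditions (A1) and (A2) are immediate. The identity $\mathbb E\phi_h'(\epsilon(t))=0$ for all $h>0$ says that the two measures
$$B\mapsto\mathbb E\big[|\epsilon(t)|\,1\{\epsilon(t)^2\in B,\ \pm\epsilon(t)>0\}\big]$$
have the same finite Laplace transform. They are therefore equal, and $\epsilon(t)$ is symmetric.

Moreover,
$$\phi_h''(x)=\frac2h\Big(1-\frac{2x^2}h\Big)e^{-x^2/h}\le\frac2h\,1\{|x|\le\sqrt{h/2}\}.$$
Thus (A3) holds with $\sigma=\sqrt{h/2}$ and some $\alpha>0$. For each fixed $\delta$, the assumptions of Theorem 1(ii) hold for all large $n$, with $\eta=\omega=0$. Its conclusions give the corollary. ∎
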